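# ON THE SAMPLE COMPLEXITY OF SEARCH WITH SHARED COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many satisficing search problems the experiments come in panels, and one payment reveals the outcomes of a whole panel. We ask how such sharing of costs affects the number of trials needed to learn a nearly optimal strategy. The known general bounds are linear in the number $n$ of experiments. We show that when the success probabilities are bounded away from 0 and 1, the governing quantity is instead the disparity of the prices. Suppose there are $k$ panels, of any sizes, whose prices total $C$ and lie within a factor $\rho$ of each other. Then, whatever Boolean function of the outcomes is to be determined,

$$O\Big(\rho\,\Big(\frac{C}{\epsilon}\Big)^2\ln(2k)\,\ln\frac{2kC}{\epsilon}+\ln\frac{2nC}{\epsilon}\Big)$$

trials of each experiment suffice to come within $\epsilon$ of the optimal cost with constant confidence. For large panels, linear growth in $\rho$ is necessary on every price list in which no panel dominates, once negligible extremes are discarded. One factor $\ln k$ is necessary even for equal prices. The upper bound extends to costs given by weighted trees.

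## INTRODUCTION

A prospector may drill at any of $k$ sites. Each drilling has a price and yields a core, on which many assays can then be run for almost nothing. The prospector stops when the assays collected so far settle whether a field is worth developing. How many past fields must have been surveyed before the drilling can be planned almost as well as if the probability of every assay result were known?

This is a satisficing search problem in the model of Orponen and Greiner [9]. Their cost function need not be additive: in their example of a weighted and-or tree, an arc is paid for once, however many of the experiments below it are performed. They proved that $2(nC/\epsilon)^2\ln(2n/\delta)$ trials of each of $n$ experiments give an $\epsilon$-optimal strategy with confidence $1-\delta$, where $C$ is the largest possible cost (see also [5]). Guo, Huang, Tang and Zhang [6] obtained $O(n(C/\epsilon)^2\ln(1/\delta))$, for any optimization problem over $n$ independent binary variables. For Boolean function evaluation, Harada, Kawase and Sumita [7] recently attained the corresponding regret rate $\tilde O(C\sqrt{nT})$ over $T$ searches, while observing only the experiments performed. Bounds independent of $n$ are known for particular objectives, such as the stopping problem of Jin, Kesselheim, Ma and Singla [8].

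The general bounds see the cost function only through $C$. We ask what difference the *pattern of sharing* makes, assuming that the success probabilities are bounded away from 0 and 1. The difference turns out to be exponential.

- If the panels have comparable prices, polylogarithmically many trials suffice (Theorem 1).
- If a single expensive panel stands beside many cheap experiments, $\Omega(n)$ trials may be needed (Theorem 2).
- In between, the number of trials follows the ratio of the high prices to the low ones (Corollary 1).
- Some growth with $k$ remains even at equal prices (Theorem 3).

Our learner does not simply optimize for the estimated probabilities. We first imagine that the outcomes of the *current* search have been mixed into the sample. The estimates are then calibrated, and optimizing for them is on average at least as good as knowing the true probabilities. Such estimates amount to faint advice about every experiment in the current search, and the main task is to dispense with this advice. The advice on a large panel is far from faint when taken as a whole. However, a strategy can act on it only through the order in which it opens panels, and this order carries only about $k\ln k$ nats. We remove the advice one panel at a time. In its place we occasionally open the panel early, with a probability governed by the amount of information actually used.

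Several ingredients are borrowed. Putting the current instance into the sample is the exchangeability device of conformal and Venn prediction [12]. Charging queries against a supply of information is familiar from presampling [11] and from lifting theorems [4]. Lemma 2.1 starts from the level-one inequality of Talagrand [10] and Chang [2]. The lower bounds use standard testing arguments.

## BASIC NOTIONS: PANELS, PROCEDURES AND ADVICE

As in [9], a *search structure* consists of the following:

- $n$ independent binary experiments, with success probabilities $p=\langle p_1,\dots,p_n\rangle$;
- a *result function* $R$, which maps each partial assignment of outcomes to Success, Failure or Undecided;
- a *cost function* $c$ on sequences of experiments.

A *strategy* is a decision tree over the experiments in which the result is decided at every leaf. Its expected cost is $c(s;p)$, and $c^*(p)$ is the minimum over all strategies. The *excess* of $s$ is $c(s;p)-c^*(p)$.

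Throughout, $R$ is *persistent*: a decided result stays decided when more outcomes are seen, and every complete assignment is decided. Evaluating a Boolean function is an example.

In a *panel structure* the experiments are partitioned into $k$ panels. The cost of a sequence is a monotone function $c(S)$ of the set $S$ of panels it touches, with $c(\emptyset)=0$. We write $C$ for the cost of all the panels, and define the *price* of panel $j$ as

$$w_j=\max_S\,\big[c(S\cup\{j\})-c(S)\big].$$

The structure has *additive prices* if $c(S)=w(S):=\sum_{j\in S}w_j$. Any weighted search tree gives a panel structure: a panel consists of the experiments at one vertex, and its price is at most the weight of the path to that vertex.

By persistence, a strategy that touches a panel may as well *open* it, that is, perform all its experiments. We consider only such strategies. A *procedure* is a probability distribution over them. A *learner* knows the structure except for $p$, receives $N$ independent trials of each experiment, and outputs a strategy, possibly at random.

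A *channel* is a pair of distributions $Q(\cdot|0),Q(\cdot|1)$ on a finite set. It is *$v$-faint* if the two have the same support and, for each $x\in\{0,1\}$ and $Y\sim Q(\cdot|x)$, the ratio $r=Q(Y|1-x)/Q(Y|x)$ satisfies

$$\tfrac12\le r\le 2,\qquad \mathbb E\,e^{\theta(r-1)}\le e^{v\theta^2/2}\quad\text{for all real }\theta .$$

Let $X$ be the vector of outcomes in the current search. Given a channel $Q_i$ for each experiment, the *advice* $Y$ is obtained by drawing $Y_i\sim Q_i(\cdot|X_i)$ independently. An *advised procedure* sees $Y$ free of charge and then runs a procedure of its choice. Its expected cost is taken over both $X$ and $Y$.

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in nats [3], and $z_+=\max(z,0)$. The vector $x$ with its $i$th bit flipped is $x^{\oplus i}$. We use the following consequence of [1, Theorem 6.7], applied to $\psi$ and $-\psi$. If $X$ has independent bits and $\sum_i(\psi(x)-\psi(x^{\oplus i}))^2\le V$ for all $x$, then

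$$\Pr\big[\,|\psi(X)-\mathbb E\psi(X)|>t\,\big]\le 2e^{-t^2/(2V)}. \tag{1}$$

## THE COMPLEXITY OF LEARNING WITH SHARED COSTS

**Theorem 1** *There is an absolute constant $K$ with the following property. For every panel structure and all $0<\epsilon\le C$, $0<\delta<1$ and $0<\gamma\le\frac12$, there is a learner that uses at most*

$$\frac K\gamma\left(\frac{k\sum_jw_j^2}{\epsilon^2}\,\ln(2k)\,\ln\frac{2kC}{\epsilon}+\ln\frac{2nC}{\epsilon}\right)\ln\frac2\delta$$

*trials of each experiment, and whose output $s$ satisfies*

$$\Pr[\,c(s;p)\le c^*(p)+\epsilon\,]\ge1-\delta\qquad\text{for every }p\in[\gamma,1-\gamma]^n .$$

(For additive prices within a factor $\rho$ of each other, $k\sum_j w_j^2\le\rho C^2$. For a search tree of depth $d$ with unit arc weights, and any number of experiments at each vertex, $k\sum_j w_j^2\le4d^2C^2$.)

**Proof.** We use two lemmas. The first turns trials into faint advice, and the second removes the advice.

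**Lemma 1** *From $M$ trials of each experiment one can construct channels $Q_1,\dots,Q_n$ and an advised procedure with the following properties. With probability at least $1-2ne^{-\gamma M/8}$, all the channels are $K_0/(\gamma M)$-faint, where $K_0$ is an absolute constant. Averaged over the trials, the expected cost of the advised procedure is at most $c^*(p)+6nCe^{-\gamma M/256}$.*

**Lemma 2** *Let all the channels be $v$-faint, let $\lambda>0$, and suppose that*

$$\beta:=70\,e^{-\lambda^2/(1152v)}\le k^{-2}.$$

*Given an advised procedure and one fresh trial $X'$ of all the experiments, one can construct, without knowing $p$, a procedure that takes no advice. Averaged over $X'$, its expected cost exceeds that of the advised procedure by at most*

$$6\lambda\Big(k\ln(k+2)\sum_jw_j^2\Big)^{1/2}+k^2\beta C .$$

To derive the theorem, put $v=K_0/(\gamma M)$ and choose $\lambda$ so that $\beta=\epsilon/(24k^2C)$. Then $\lambda^2=O(\ln(2kC/\epsilon)/(\gamma M))$. Let $M$ be a sufficiently large constant times $1/\gamma$ times the parenthesis in the theorem. The loss in Lemma 2 is then at most $\epsilon/12$, and also $8nCe^{-\gamma M/256}\le\epsilon/12$.

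If the channels of Lemma 1 are all $v$-faint, apply Lemma 2 and draw a strategy from the resulting procedure. Otherwise output any strategy. The expected excess is at most $\epsilon/6$. Since excess is nonnegative, it is at most $\epsilon/2$ with probability at least $2/3$.

Repeat this $\ell=\lceil\ln(2/\delta)\rceil$ times independently. Except with probability $\delta/2$, some candidate has excess at most $\epsilon/2$. By Hoeffding's inequality, $\lceil 8(C/\epsilon)^2\ln(4\ell/\delta)\rceil$ further trials estimate the costs of all the candidates within $\epsilon/4$, except with probability $\delta/2$. Output the candidate with the least estimate. Since $C^2\le k\sum_jw_j^2$, the total number of trials is as claimed.

**Proof of Lemma 1.** Suppose that an experiment has $a^+$ successes and $a^-$ failures in its $M$ trials. Keep each trial with probability $\frac12$, add the current outcome $x$, and count the successes and failures. This gives

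$$(y^+,y^-)=(U^++x,\ U^-+1-x),$$

where $U^\pm\sim\mathrm{Bin}(a^\pm,\frac12)$ are independent. Put

$$\xi^\pm=\frac{2y^\pm-a^\pm-1}{a^\pm+1},\qquad z=|\xi^+|+|\xi^-| .$$

The channel outputs $(y^+,y^-)$ if $z\le\frac14$, and a blank otherwise.

By the Chernoff bound, with probability at least $1-2ne^{-\gamma M/8}$ every experiment has $a^\pm\ge\gamma M/2$. Assume this for the moment. By symmetry, for either value of $x$, the variable $|2y^\pm-a^\pm-1|$ is distributed as the absolute value of a sum of $a^\pm+1$ independent signs. So the law of $z$ does not depend on $x$, and

$$\Pr[z>t]\le4e^{-\gamma Mt^2/16}. \tag{2}$$

In particular, the blank has likelihood ratio 1. Any other output has $1\le y^\pm\le a^\pm$, so it is possible for both values of $x$, and

$$\frac{Q(y|1)}{Q(y|0)}=\frac{y^+}{a^++1-y^+}\cdot\frac{a^-+1-y^-}{y^-}=\frac{1+\xi^+}{1-\xi^+}\cdot\frac{1-\xi^-}{1+\xi^-}.$$

The logarithm of this ratio has absolute value at most $\frac{32}{15}z\le\frac8{15}$. Hence $\frac12\le r\le2$ and $|r-1|\le4z$. The variable $r-1$ thus has mean zero and, by (2), satisfies $\Pr[|r-1|>t]\le4e^{-\gamma Mt^2/256}$. The equivalence of tail bounds and moment generating function bounds for centered sub-Gaussian variables [1, Section 2.3] shows that the channel is $K_0/(\gamma M)$-faint.

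The advised procedure sets $q_i=y_i^+/(y_i^++y_i^-)$ and runs a strategy that is optimal for $q$. If it receives any blank, it opens every panel.

To bound its cost, we average over the trials as well, and first suppose that the counts are never blanked. Given which trials are kept, these trials and $X_i$ are independent and identically distributed. By exchangeability, conditional on all the pairs $(y_i^+,y_i^-)$, the bits $X_i$ are independent with success probabilities $q_i$. If $s$ is optimal for $p$, the expected cost is therefore

$$\mathbb E\,c^*(q)\le\mathbb E\,c(s;q)=c(s;p)=c^*(p).$$

By (2), the probability that some blank occurs is at most $2ne^{-\gamma M/8}+4ne^{-\gamma M/256}$. This event adds at most $C$ to the cost.

**Proof of Lemma 2.** The argument has two steps. The first shows that a decision which uses little information about the advice on a panel is almost as likely under the true outcomes as under an independent copy of them. The size of the panel plays no role.

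**Lemma 2.1** *Consider one panel, and let $Q(y|x)$ be the product of its channels. Let $f$ map the possible advice vectors to $[0,1]$, with $f\not\equiv0$. Put $G(x)=\sum_yQ(y|x)f(y)$, and let $D(x)$ be the relative entropy of the distribution $Q(\cdot|x)f/G(x)$ with respect to $Q(\cdot|x)$. If $X,X'$ are independent outcome vectors of the panel, then*

$$\mathbb E\Big(G(X')\big(1-\lambda\sqrt{3+2D(X')}\big)-G(X)\Big)_+\le\beta\,\mathbb E\,G(X).$$

The second step removes the advice on one panel. Superscripts denote the parts of a vector that belong to the indicated panels.

**Lemma 2.2** *Let $\sigma_j$ be a procedure depending on $Y^{\le j}$ and $X'^{>j}$. Let $A_j$ be the sequence of panels it opens, and put*

$$t_j=\mathsf I(A_j;Y^j\mid X,X',Y^{<j}).$$

*Without knowing $p$, one can construct a procedure $\sigma_{j-1}$, depending on $Y^{<j}$ and $X'^{\ge j}$, whose sequence $A_{j-1}$ can be coupled with $A_j$, given $(X,X',Y^{<j})$, as follows. Outside an exceptional event of probability at most $k\beta$, either*

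*(a) $A_{j-1}=A_j$, or*

*(b) $A_{j-1}$ arises from $A_j$ by inserting $j$ or moving it earlier.*

*Case (b) has probability at most $2\lambda\sqrt{3+2t_j}$.*

Let $\sigma_k$ be the given advised procedure, and apply Lemma 2.2 for $j=k,\dots,1$. The procedure $\sigma_0$ takes no advice. Cost depends only on the set of panels opened, so the total increase in expected cost is at most

$$2\lambda\sum_jw_j\sqrt{3+2t_j}+k^2\beta C. \tag{3}$$

It remains to bound $\sum_jt_j$. Put $\Phi_j=\mathsf I(A_j;Y^{\le j}\mid X,X')$. There are at most $(k+1)^k$ sequences of distinct panels, so $\Phi_k\le k\ln(k+1)$, while $\Phi_0=0$.

Given $A_j$, we can describe $A_{j-1}$ by one of $k+2$ symbols: case (a), the new position of $j$, or "exceptional". Only the last needs to be followed by a full description. Therefore

$$\mathsf H(A_{j-1}\mid A_j)\le\ln(k+2)+k\beta\cdot k\ln(k+1)\le2\ln(k+2).$$

By the chain rule,

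$$\Phi_{j-1}\le\mathsf I(A_j;Y^{<j}\mid X,X')+\mathsf H(A_{j-1}\mid A_j)\le\Phi_j-t_j+2\ln(k+2).$$

Summing gives $\sum_jt_j\le3k\ln(k+2)$, and so $\sum_j(3+2t_j)\le9k\ln(k+2)$. Lemma 2 now follows from (3) by the Cauchy–Schwarz inequality.

**Proof of Lemma 2.1.** If $\lambda\ge1$, the left side is zero. If $\lambda^2<128v$, then $\beta>1$ and the claim is trivial. So assume $128v\le\lambda^2<1$.

We first treat a nonempty set $\Omega$ of advice vectors. Put $g(x)=Q(\Omega|x)>0$ and $\psi(x)=\sqrt{1+\ln(1/g(x))}$. We claim that

$$\mathbb E\big(g(X')(1-\lambda\psi(X'))-g(X)\big)_+\le\beta\,\mathbb E\,g(X). \tag{4}$$

Fix $x$, draw $Y\sim Q(\cdot|x)$, and let $r_i$ be the likelihood ratio of the $i$th channel. Then

$$b_i:=\frac{g(x^{\oplus i})}{g(x)}-1=\mathbb E[r_i-1\mid Y\in\Omega]\in[-\tfrac12,1].$$

By Jensen's inequality, independence and faintness,

$$e^{|b|^2/v}\le\mathbb E\Big[e^{\sum_ib_i(r_i-1)/v}\Bigm|Y\in\Omega\Big]\le\frac{e^{|b|^2/(2v)}}{g(x)} .$$

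Thus $|b|^2\le2v\psi(x)^2$. Also

$$|\psi(x^{\oplus i})-\psi(x)|\le\frac{|\ln(1+b_i)|}{\psi(x)}\le\frac{2|b_i|}{\psi(x)},$$

so (1) applies with $V=8v$.

Write $\psi=\psi(X)$, $\psi'=\psi(X')$, $\bar\psi=\mathbb E\psi$, $u=|\psi-\bar\psi|$ and $u'=|\psi'-\bar\psi|$. Integrating (1) gives

$$\mathbb E\,e^{u^2/(32v)}\le3,\qquad\mathbb E\,u^2\le32v\le1.$$

Hence, by Jensen's inequality, $\mathbb Eg=\mathbb Ee^{1-\psi^2}\ge e^{-\bar\psi^2}$.

Suppose that the integrand of (4) is positive. Then $\psi'<1/\lambda$ and

$$e^{\psi'^2-\psi^2}<1-\lambda\psi'\le e^{-\lambda\psi'}.$$

Since $\psi'\ge1>\lambda$, this gives $\psi>\psi'+\lambda/3$, and so $u^2+u'^2>\lambda^2/18$. Moreover,

$$\bar\psi^2-\psi'^2\le\frac{2u'}\lambda+u'^2\le1+\frac{2u'^2}{\lambda^2}\le1+\frac{u'^2}{64v}.$$

The integrand is then at most

$$g(X')=e^{1-\psi'^2}\le e^2\,(\mathbb Eg)\,e^{u'^2/(64v)}\cdot e^{(u^2+u'^2-\lambda^2/18)/(64v)} .$$

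As $u$ and $u'$ are independent, the last expression has expectation at most $9e^2e^{-\lambda^2/(1152v)}\,\mathbb Eg$. This proves (4).

For general $f$, let $g_t$ and $\psi_t$ correspond to the set $\{f>t\}$, omitting those $t$ for which it is empty. Then $G=\int g_t\,dt$. Fix $x'$, draw $Y\sim Q(\cdot|x')$, and put $\zeta=f(Y)/G(x')$ and $S(s)=\Pr[\zeta>s]$. Since $\mathbb E\zeta=1$, the function $S$ is a probability density on $[0,\infty)$. Its relative entropy with respect to the density $(1+s)^{-2}$ is nonnegative, so

$$\int S\ln\frac1S\le2\int S(s)\ln(1+s)\,ds\le2\,\mathbb E[\zeta\ln(1+\zeta)]\le2\,\mathbb E[\zeta\ln\zeta]+2=2D(x')+2 .$$

Substituting $t=sG(x')$ and using the concavity of the square root, we obtain

$$\int g_t(x')\psi_t(x')\,dt=G(x')\int S\sqrt{1+\ln(1/S)}\le G(x')\sqrt{3+2D(x')}.$$

The lemma follows by integrating (4) over $t$.

**Proof of Lemma 2.2.** Fix $Y^{<j}$, $X'^{>j}$ and the current outcomes outside panel $j$. The vectors $x=X^j$ and $x'=X'^j$ are independent of each other and of these data.

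Consider the tree of possible moves of $\sigma_j$, up to and including the move that opens $j$ or stops. Its inner nodes are sequences of distinct panels other than $j$. Its leaves are such sequences followed by "$j$" or "stop". Its depth is at most $k$.

Let $f_h(y)$ be the probability that $\sigma_j$ begins with the moves $h$ when $Y^j=y$, and delete the nodes with $f_h\equiv0$. The function $f_h$ does not depend on $x$, and at an inner node it is the sum of the functions at the children. Once the panels in $h$ have been opened, the functions at $h$ and at all its children can be computed.

Let $G_h$ and $D_h$ correspond to $f_h$ as in Lemma 2.1. Thus $\sigma_j$ reaches $h$ with probability $G_h(x)$. Put $B_{\rm root}=1$, and at the other nodes put

$$e_h=\lambda\max_{h'\text{ a prefix of }h}\sqrt{3+2D_{h'}(x')},\qquad B_h=G_h(x')(1-e_h)_+ .$$

Since $e_h$ does not decrease along a path, $\sum_gB_g\le B_h$. Here and below, $g$ ranges over the children of $h$.

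*The construction.* The procedure $\sigma_{j-1}$ walks down the tree, opening panels as it goes. It starts out *blind*.

- When blind at an inner node $h$, it moves to the child $g$ with probability $B_g/B_h$. With the remaining probability it opens panel $j$ early, learns $x$, and is *sighted* from then on, still at $h$.
- When sighted at an inner node $h$, it moves to $g$ with probability $(G_g(x)-B_g)_+/Z_h$, where $Z_h=\sum_g(G_g(x)-B_g)_+$. If $Z_h=0$, it abandons the walk and opens every panel.
- At a leaf ending in "stop", it stops.
- At a leaf $h$ ending in "$j$", it opens $j$ if necessary, draws $y$ from $Q(\cdot|x)f_h/G_h(x)$, and continues as $\sigma_j$ would with advice $y$, conditioned on having begun with $h$.

Unless it has opened every panel, it stops only after seeing outcomes on which $\sigma_j$ can stop. By persistence, it is a valid procedure.

*The exceptional event.* Let $P_h$ be the probability that the walk arrives at $h$, and put $\Delta_h=(G_h(x)-P_h)_+$. The walk arrives at $h$ blind with probability exactly $B_h$. Hence, if $Z_h>0$,

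$$P_g=B_g+\Big(P_h-\sum_{g'}B_{g'}\Big)\frac{(G_g(x)-B_g)_+}{Z_h}.$$

Since $Z_h=G_h(x)-\sum_gB_g+\sum_g(B_g-G_g(x))_+$, it follows that

$$\sum_g\Delta_g=\Big(Z_h-P_h+\sum_gB_g\Big)_+\le\Delta_h+\sum_g(B_g-G_g(x))_+ .$$

The bound also holds if $Z_h=0$, since then every $\Delta_g$ vanishes. Summing over the inner nodes, with $\Delta_{\rm root}=0$, we find

$$\sum_{h\text{ leaf}}\Delta_h\le\sum_{h\ne\rm root}(B_h-G_h(x))_+ .$$

By Lemma 2.1, the expectation of the right side over $x,x'$ is at most $\beta\sum_{h\neq\rm root}\mathbb EG_h(x)\le k\beta$.

The two procedures can be coupled to reach the same leaf except with probability $\sum_{h\text{ leaf}}\Delta_h$. When they reach the same leaf, their continuations have the same law, and we make them equal. Then (a) or (b) holds, and (b) requires an early opening.

*The early opening.* Its probability is

$$1-\sum_{h\text{ leaf}}B_h\le\sum_{h\text{ leaf}}G_h(x')\,e_h .$$

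Consider the random path that reaches $h$ with probability $G_h(x')$. This is the path of $\sigma_j$ when panel $j$ has outcomes $x'$. The conditional law of $Y^j$ at a node is the average of its conditional laws at the children. By the convexity of relative entropy, $3+2D_h(x')$ is therefore a submartingale along the path.

Its final mean is $\mu=3+2\iota$, where $\iota$ is the mutual information between the leaf and $Y^j$, given the fixed data and $X^j=x'$. Doob's maximal inequality gives

$$\sum_{h\text{ leaf}}G_h(x')\,e_h\le\lambda\int_0^\infty\min(1,\mu/t^2)\,dt=2\lambda\sqrt{3+2\iota}.$$

Now $x'$ has the law of $X^j$, and the leaf is a function of $A_j$. So $\mathbb E\iota\le t_j$, and Jensen's inequality gives the bound stated for case (b). This completes the proofs of Lemma 2.2, Lemma 2 and Theorem 1. □

## THE EFFECT OF THE PRICES

We state the lower bounds in terms of expected excess. A learner with accuracy $\epsilon$ and confidence $1-\delta$ has expected excess at most $\epsilon+\delta C$.

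**Theorem 2** *There is an absolute constant $K_1$ with the following property. Let panels with additive prices be given, and let $a,b>0$. Let $\mathcal H$ be a nonempty set of panels, each with price at least $a$ and with at least $m$ experiments. Suppose that the panels of price at most $b$ have total price at least $11w(\mathcal H)$, and that $\mu:=\min(m,a/b)\ge K_1$. Then there is a persistent result function for which every learner using $N\le\mu/K_1$ trials has expected excess at least $w(\mathcal H)/3$ at some $p\in[\frac14,\frac34]^n$.*

(For example, put $n/2$ experiments below one arc of weight $n/22$, and give each of the others its own unit arc. Then an expected excess below $C/36$ requires $\Omega(n)$ trials.)

**Proof.** For each panel of $\mathcal H$, of price $w$ say, reserve a separate collection of *cheap* panels, of price at most $b$ each and of total price $T\in[10w,11w]$. The *expensive* panel and its collection form a *unit*. In each cheap panel, designate one experiment as a coin.

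Put $J=\lceil e^{\mu/10^6}\rceil$. In each unit choose sets $S_1,\dots,S_J$ of cheap panels, and vectors $\theta^1,\dots,\theta^J\in\{\pm1\}^m$, such that for all $l\ne l'$,

$$|w(S_l)-T/2|\le w/100,\qquad w(S_l\cup S_{l'})\ge T/2+2w,\qquad\langle\theta^l,\theta^{l'}\rangle\le m/4 .$$

Such a choice exists. The squares of the cheap prices sum to at most $11bw$. So for uniformly random sets and vectors, Hoeffding's inequality bounds the failure probability of each condition by $2e^{-\mu/55000}$. There are at most $3J^2$ conditions, and the union bound applies when $K_1$ is large.

Let $X_1,\dots,X_m$ be the outcomes of $m$ fixed experiments in the expensive panel. Call $l$ *confirmed* if $\sum_i\theta^l_i(2X_i-1)\ge8\sqrt m$. A unit is *finished* when one of the following holds:

1. some $S_l$ is open, and an even number of its coins have succeeded;
2. some $S_l$ and the expensive panel are open, and $l$ is confirmed;
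3. all the panels of the unit are open.

The result is Success when every unit is finished, and Undecided before that.

Choose a hidden index $L\in\{1,\dots,J\}$ uniformly and independently for each unit. Give its $m$ experiments the probabilities $\frac12+8\theta_i^L/\sqrt m$, and give all other experiments probability $\frac12$. By Hoeffding's inequality, $L$ is confirmed except with probability $e^{-32}$, while any other fixed index is confirmed with probability at most $e^{-8}$.

A strategy that knows $L$ opens $S_L$, then the expensive panel if necessary, and then the rest if necessary. Its expected cost in the unit is at most $T/2+0.52w$.

Now consider the learner's strategy. It must open some $S_l$ completely. Let $\mathcal E$ be the event that this first happens while the expensive panel is still closed, and let $\hat l$ be the least index completed at that moment.

Both $\mathcal E$ and $\hat l$ are determined before the last coin of $S_{\hat l}$ is seen. So the probability of $\mathcal E$ together with odd parity is $\Pr[\mathcal E]/2$.

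They are also determined without the current outcomes of the expensive panel. They therefore depend on $L$ only through the trials of that panel, which carry at most $256N$ nats about $L$, as comparison with fair coins shows. By Fano's inequality, for large $K_1$,

$$\Pr[\mathcal E,\ \hat l\text{ confirmed}]\le\frac{256N+\ln2}{\ln J}+e^{-8}\le0.02 .$$

The cost in the unit is always at least $T/2-0.01w$. Outside $\mathcal E$ it exceeds this amount by at least $w$. On $\mathcal E$, if the parity is odd and $\hat l$ is not confirmed, a second set must be opened, and the cost exceeds this amount by at least $2w$. The expected cost is thus at least

$$T/2-0.01w+w(1-\Pr[\mathcal E])+2w\big(\tfrac12\Pr[\mathcal E]-0.02\big)=T/2+0.95w .$$

Summing over the units gives an average excess of at least $0.43\,w(\mathcal H)$. Some choice of the hidden indices attains this average. □

Theorems 1 and 2 can be compared on an individual list of positive additive prices. For $0<\alpha\le\frac12$, let the *spread* $\rho(\alpha)$ be the least ratio of the highest to the lowest price that can be achieved by discarding panels of total price at most $\alpha C$.

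**Corollary 1** *Let the probabilities lie in $[\frac14,\frac34]$.*

*(i) For every persistent result function, excess at most $2\alpha C$ can be achieved with confidence $1-\delta$ from*

$$O\Big(\big(\rho(\alpha)\,\alpha^{-2}\ln(2k)\ln(k/\alpha)+\ln(n/\alpha)\big)\ln(2/\delta)\Big)$$

*trials of each experiment.*

*(ii) Suppose that $\rho(\alpha)\ge K_1$, that no price exceeds $\alpha C/22$, and that each panel has at least $\rho(\alpha)$ experiments. Then for some persistent result function, expected excess below $\alpha C/132$ requires more than $\rho(\alpha)/K_1$ trials.*

**Proof.** For (i), merge the discarded panels into one panel of price zero. This lowers the cost of any strategy by an amount between 0 and $\alpha C$. The new structure has $k\sum_jw_j^2\le2\rho(\alpha)C^2$. Apply Theorem 1 to it with $\epsilon=\alpha C$.

For (ii), let $a$ be the largest price such that the panels costing at least $a$ total more than $\alpha C/2$. Let $b$ be the smallest price such that the panels costing at most $b$ total more than $\alpha C/2$. The panels costing more than $a$ or less than $b$ may be discarded, so $\rho(\alpha)\le a/b$. Since no price exceeds $\alpha C/22$, the panels costing at least $a$ include a set $\mathcal H$ with $\alpha C/44\le w(\mathcal H)\le\alpha C/22$. Apply Theorem 2. □

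Finally, a logarithm is needed even for equal prices and an and-or tree of depth two.

**Theorem 3** *Let $m\ge5$, and take $k=2^m$ panels of unit additive price, with $m$ experiments each. Let the result be Success once all the experiments of some panel have succeeded, and Failure once every panel has shown a failure. Every learner using $N$ trials has expected excess at least*

$$\frac{C}{1400}\min\Big(1,\sqrt{\frac{\log_2k}{N+1}}\Big)$$

*at some $p\in[\frac14,\frac34]^n$.*

**Proof.** Put $\eta=\frac1{10}\min(1,\sqrt{m/(N+1)})$. Give each panel an independent uniform sign, and give all its experiments the probability $\frac12(1\pm\eta/m)$ accordingly. The whole panel then succeeds with probability $P_\pm=(1\pm\eta/m)^m/k$. We have $P_+\le2/k$ and $P_+-P_-\ge2\eta/k$.

Draw in advance, for each panel, the outcome vector it will show if it does not succeed. These vectors and the learner's strategy determine the order $\pi$ in which the panels are opened as long as none succeeds. Conditional on the signs, these vectors and the strategy, the expected cost is at least

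$$\sum_{t=1}^k\prod_{s<t}(1-P_{\pi(s)}).$$

Exchanging a minus panel with a plus panel that immediately follows it lowers this sum by at least $(1-2/k)^k(P_+-P_-)\ge\eta/(8k)$. The expected excess is therefore at least $\eta/(8k)$ times the expected number of *inversions*, that is, pairs in which a minus panel precedes a plus panel.

Fix two panels, and condition on their signs being different. For $N+1$ trials of both panels, the relative entropy between the two assignments of signs is at most $\frac{32}3(N+1)\eta^2/m$. By Pinsker's inequality, the total variation distance is at most $\frac14$. Replacing the last trial by the vectors drawn in advance adds at most $8/k\le\frac14$. All the other data are independent of these two signs. So $\pi$ puts the minus panel first with conditional probability at least $\frac14$.

The expected number of inversions is thus at least $\binom k2/8$. The excess, averaged over the signs, is at least $\eta(k-1)/128$, which implies the stated bound. □

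## CONCLUSION

For probabilities bounded away from 0 and 1, we have shown that the sampling effort in a search over large panels is governed by the spread of their prices, up to logarithmic factors and the dependence on the accuracy. The number of unknown probabilities enters the upper bound only through an additive logarithm.

Three matters remain open. For equal prices, fixed relative accuracy and polynomially many experiments, our bounds are $\Omega(\ln k)$ and $O(\ln^2k)$, and we do not know which is correct. For trees with several levels of unequal weights, Theorem 1 applies, but we have no matching lower bound for each tree. Lastly, our learner computes probabilities by exhaustive summation. It would be useful to know when an efficient optimizer for known probabilities can be turned into an efficient learner that uses equally few trials.
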